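# Optimal Dimension-Free Rates for Exploration in Action Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration in action space finds a deterministic policy with $\|\nabla J(\theta)\|^2\le\epsilon$ using a number of episodes that does not depend on the number of parameters. Vemula, Sun and Bagnell proved the bound $O(p^2H^4/\epsilon^4)$, where $p$ is the action dimension and $H$ is the horizon. We determine the best possible exponent of $1/\epsilon$ for every fixed pair $(p,H)$ except one. For one-step control it is $2$, $12/5$ and $35/12$ when $p=1,2,3$, and $3$ when $p\ge4$. For longer horizons it is $3$, except that for $(p,H)=(1,2)$ we only place it in $[14/5,3]$. The lower bounds apply to learners that know the policy class, observe all states and have unlimited computation.

## 1 Introduction

A learner that tunes a policy by trial and error can perturb either its parameters or its actions. Vemula, Sun and Bagnell (2019) compared the two choices. For a policy with $d$ parameters, they showed that $O(d^2/\epsilon^3)$ episodes suffice in parameter space and $O(p^2H^4/\epsilon^4)$ suffice in action space. They therefore recommend action space when $p$ and $H$ are small and $d$ is large. We study that regime: *if $p$ and $H$ are fixed and $d$ is unrestricted, how many episodes does the best learner need?*

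Measuring one gradient takes about $\epsilon^{-2}$ episodes, and gradient descent takes $\epsilon^{-1}$ steps. A minibatch version of their algorithm thus uses $\tilde O(\epsilon^{-3})$ episodes. One may hope for less, since an action-space sample is relevant to every policy that acts similarly in the sampled state. However, the policy class can be arbitrarily rich, so uniform convergence cannot justify such reuse.

Earlier work leaves this question open. Kumar et al. (2020) and Montenegro et al. (2024) give further upper bounds for deterministic policies. The lower bounds of Tu and Recht (2019) and Bastani (2020) concern specific families of gradient estimators or oracles. Those of Paczolay et al. (2026) concern reward-and-score feedback rather than observed trajectories. The constructions of Carmon et al. (2020), Arjevani et al. (2023) and Xia and Yuan (2026) hide a function of many variables. Here the policy is public and an episode has only $pH$ action coordinates.

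The closest results concern stationary points in fixed dimension (Vavasis, 1993; Bubeck and Mikulincer, 2020; Zhou et al., 2026). In particular, Ou et al. (2026) show that, with exact queries, gradient descent first becomes optimal among randomized methods in dimension six. Like theirs, our lower bound uses nested hidden paths and a random breakpoint. Their problem has no noise, states or policy class.

We prove that the optimal number of episodes is $\epsilon^{-\alpha+o(1)}$, with $\alpha$ as follows.

| | $p=1$ | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| $H=1$ | $2$ | $12/5$ | $35/12$ | $3$ |
| $H=2$ | between $14/5$ and $3$ | $3$ | $3$ | $3$ |
| $H\ge3$ | $3$ | $3$ | $3$ | $3$ |

The algorithm borrows several tools: iterative query answering with the exponential mechanism (McSherry and Talwar, 2007; Hardt et al., 2012), description-length arguments (Dwork et al., 2015), the product update of Cesa-Bianchi et al. (2007), and kernel smoothing for off-policy evaluation (Kallus and Zhou, 2018).

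In short, data reuse beats gradient descent in one-step problems with at most three action coordinates. From horizon three onward it gives no polynomial gain in the worst case, even with scalar actions.

## 2 Problem Setup

### 2.1 Multi-step Control

An episode starts at $s_0\sim\mu$ and lasts $H$ steps, with actions in $\mathbb R^p$. Costs are nonnegative, may be random, and sum to at most $1$. For a deterministic policy $\pi(\theta,\cdot)$ with $\theta\in\mathbb R^d$, let $J(\theta)$ be the expected total cost and $Q^t_\theta$ the state-action value function.

We use the assumptions of Vemula et al. (2019, Section 4.2) with unit constants. A problem is *admissible* if:

- $\pi(\cdot,s)$ is differentiable and $1$-Lipschitz for every $s$;
- $Q^t_\theta(s,\cdot)$ is $1$-Lipschitz and $1$-smooth for all $t,\theta,s$;
- $J$ is $1$-Lipschitz and $1$-smooth.

The learner knows $\pi$ and $\mu$. It chooses actions by any adaptive randomized rule and observes all states and costs. A *solution* is a parameter with
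$$\|\nabla J(\theta)\|^2\le\epsilon\qquad\text{and}\qquad J(\theta)\le J(0)+\tfrac14 .$$
Descent methods meet the second condition automatically. We add it to exclude policies that are stationary only because their cost has saturated at a bad value; see also the remark ending Appendix B.

Let $n^*_{p,H}(\epsilon)$ be the least $n$ with the following property. For every $d$, $\pi$ and $\mu$, some learner using $n$ episodes finds a solution with probability at least $2/3$ on every admissible problem.

### 2.2 One-Step Control

When $H=1$, the learner sees $s\sim\mu$, plays $a$, and observes a cost in $[0,1]$ with unknown mean $c(s,a)$. Then $Q=c$ and $J(\theta)=\mathbb E_s\,c(s,\pi(\theta,s))$. Put
$$\kappa=\frac{p+2}{2p+6},\qquad \beta=\frac p2-1+\kappa,\qquad \alpha_p=2+\min\{1,\max\{0,\beta\}\}.$$
Thus $\alpha_1=2$, $\alpha_2=12/5$, $\alpha_3=35/12$, and $\alpha_p=3$ for $p\ge4$.

## 3 One-Step Control

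The exponents come from the following balance. A stretch of $N$ gradient steps of length $\gamma\approx\sqrt\epsilon$ moves each action by at most $N\gamma$ and lowers the cost by about $N\gamma^2$. The effect of features of $c$ narrower than $B\gamma$ can be described by about $BN$ bits. Trying all descriptions and selecting the best costs $\gamma^{-4}BN^{p/2-1}$ episodes. Wider features can be measured everywhere within reach using $\gamma^{-4}N^pB^{-p-2}$ episodes. At $B=N^\kappa$, both costs equal $\gamma^{-4}N^\beta$.

### 3.1 Gradient Descent with Few Bits

Fix an integer $K$ and let $\epsilon$ be small. Set
$$\gamma=\frac{\sqrt\epsilon}{\log^3(1/\epsilon)},\qquad R=\lceil2(5/\gamma^2)^{1/K}\rceil,\qquad L=C_1\log(1/\gamma),$$
where $C_1$ is a large constant. Let $\delta_l=2^l\gamma$ for $0\le l\le\Lambda$, where $1\le\delta_\Lambda<2$.

Let $c_\delta$ be the convolution of $c(s,\cdot)$ with a fixed smooth even density, scaled to be supported in the ball of radius $\delta$. Split the action gradient into *bands*:
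$$f_l=\nabla_ac_{\delta_l}-\nabla_ac_{\delta_{l+1}}\quad(l<\Lambda),\qquad f_\Lambda=\nabla_ac_{\delta_\Lambda}.$$
Write $f_l^\theta(s)=f_l(s,\pi(\theta,s))$. In $L^2(\mu;\mathbb R^p)$ we have
$$\|f_l^\theta\|\le3\delta_l,\qquad \|f_l^\theta-f_l^{\theta'}\|\le2\|\theta-\theta'\|.$$

The known operator $T_\theta g=\mathbb E_s[\nabla_\theta\pi(\theta,s)g(s)]$ has norm at most $1$, and its squared singular values sum to at most $p$. The *options* at $\theta$ are "pass" and $\pm\phi_i$, where $\phi_i$ ranges over orthonormal right singular functions with singular value at least $\gamma$. There are at most $1+2p/\gamma^2$ options, and $\|\phi_i(s)\|\le1/\gamma$ for all $s$.

A *configuration* consists of $\theta$ and functions $g_0,\dots,g_\Lambda$ with $\|g_l\|\le3\delta_l$. In one *round*, each band $l$ receives up to $2^l$ *slots* and chooses an option in each.

- Choosing $\phi$ replaces $g_l$ by the projection of $g_l+\gamma\phi$ onto the ball of radius $3\delta_l$.
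- Choosing pass ends that band's turn.

If all bands pass, $\theta$ moves a distance $\gamma$ in the direction $-T_\theta\sum_lg_l$, staying put if this vector is zero. A *run* is a sequence of such choices. The learner can execute any run without data.

The *score* of $\phi$ is $\langle\phi,f_l^\theta-g_l\rangle/\gamma$, and the score of pass is $L$. The *ideal rule* chooses each option with probability proportional to $e^{\text{score}}$. We measure progress by
$$\Phi=J(\theta)+\sum_l2^{-l}\big(\|g_l\|^2-2\langle g_l,f_l^\theta\rangle\big),\qquad|\Phi-J|\le108\gamma .$$

### 3.2 Reusing Exploration Across Steps

For $0\le k\le K$, put $N_k=R^k$, $B_k=N_k^\kappa$ and $\Delta_k=(R/2)^k\gamma^2/2$. At scale $k$, band $l$ is *wide* if $2^l>B_k$, and *narrow* otherwise. A *corrector* is a known rule that adds offsets to the scores as a function of the run so far. Appendix A specifies the data, the corrector families $\mathcal G_k$ and the counts $S_k$ used below.

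> **Algorithm 1: $\mathrm{Jump}_k$**
> 1. Collect exploration data for each wide band.
> 2. For each $E\in\mathcal G_k$, simulate $S_k$ independent runs of $N_k$ rounds. Narrow bands choose uniformly. Wide bands use the ideal rule with estimated scores plus $E$.
> 3. With fresh episodes, estimate $\Phi$ to accuracy $\Delta_k/4$ at the starting configuration and at the end of each run.
> 4. If some run has estimated decrease at least $3\Delta_k/2$, return one such run. Otherwise fail.

> **Algorithm 2: Search**
> 1. Start with $\theta=0$ and all $g_l=0$.
> 2. For $k=K-1,\dots,0$, call $\mathrm{Jump}_k$ until it fails or has been called $R$ times. After each success, move to the end of the returned run.
> 3. Output $\theta$.

The correctors let one large jump imitate $R$ smaller ones, including their overfitting. So if a large jump cannot reliably make progress, one of the smaller jumps is very likely to fail. Following failures down the scales leads to a stationary point.

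### 3.3 Analysis

**Theorem 1.** *Let $H=1$ and $p\le3$. For each fixed $K$, Algorithm 2 finds a solution with probability at least $2/3$ using $\tilde O(\epsilon^{-\alpha_p-1/K})$ episodes, uniformly over $d$, $\pi$ and $\mu$.*

For scalar actions, finding a stationary policy therefore has the same exponent as measuring one gradient. The guarantee is statistical: the algorithm takes exponential time and uses exact expectations under $\mu$.

**Theorem 2.** *For every $p$, $\;n^*_{p,1}(\epsilon)\ge\epsilon^{-\alpha_p+o(1)}$. The hard problems have $d\le\mathrm{poly}(1/\epsilon)$.*

In the hard problems, every solution encodes a long list of secrets. Each secret is written in a small bump of the cost function, whose location depends on the state and on earlier secrets. A learner that misses one short secret cannot locate a longer one, and this loss propagates through all scales.

## 4 Reinforcement Learning

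An $H$-step problem can imitate a one-step problem with $pH$ action coordinates. It can also be harder, because the values of early actions need only be smooth after averaging over future randomness.

**Theorem 3.** *Let $H\ge2$. If $(p,H)\ne(1,2)$, then $n^*_{p,H}(\epsilon)=\epsilon^{-3+o(1)}$. In the remaining case,*
$$\epsilon^{-14/5+o(1)}\le n^*_{1,2}(\epsilon)\le\tilde O(\epsilon^{-3}).$$

The complexity is therefore not determined by the product $pH$. Two scalar actions in sequence are polynomially harder than one action in $\mathbb R^2$. Three are polynomially harder than one action in $\mathbb R^3$.

## 5 Conclusion

The exponent $4$ of Vemula et al. can always be lowered to $3$, and for $H\ge3$ or $pH\ge4$ it can be lowered no further. Short episodes with few action coordinates allow a further gain, which we determined exactly for $H=1$. We have not determined the exponent for $(p,H)=(1,2)$, nor whether the one-step rates can be attained efficiently.

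## A Proof of Theorem 1

Choose $C_1$ so that $L>\Lambda+1$ and $e^{L/4}$ exceeds the number of pairs (slot, option index) in $R^K$ rounds. Constants in $O$ and $\tilde O$ may depend on $K$.

**Lemma 4.** *If $\|\nabla J(\theta)\|^2>\epsilon$, one round of the ideal rule lowers $\Phi$ by at least $\gamma^2$ with probability at least $1/2$.*

*Proof.* With probability at least $1-e^{-L/4}$, every chosen option scores within $L/2$ of the best. Assume this holds. Each update then has score at least $1$, so it lowers $\|g_l-f_l^\theta\|^2$ by at least $\gamma^2$. If some band never passes, its $2^l$ updates lower $\Phi$ by at least $\gamma^2$, and $\theta$ does not move.

Otherwise, each band ends with all scores at most $2L$. Splitting the singular values at $\gamma$ gives
$$\|T_\theta(f_l^\theta-g_l)\|^2\le p(2L\gamma)^2+\gamma^2(6\delta_l)^2 .$$
Also $\|\nabla J-T_\theta\sum_lf_l^\theta\|\le\gamma$, since the bands sum to $\nabla_ac_\gamma$. Hence $T_\theta\sum_lg_l$ is within $O(L^2\gamma)=o(\sqrt\epsilon)$ of $\nabla J$. The move lowers $J$ by at least $(1-o(1))\gamma\sqrt\epsilon$. It raises the rest of $\Phi$ by at most $12L\gamma^2$. ∎

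**The data.** Fix $k$ and a starting configuration with parameter $\theta_0$. Write $N=N_k$ and $B=B_k$. For each wide band, let
$$\nu_l=L\gamma^{-4}B^{-2}\delta_l^{-p}\,(\mu\otimes\mathrm{Leb})\quad\text{on}\quad\{\|a-\pi(\theta_0,s)\|\le N\gamma+2\delta_l\}.$$
Its mass is $\tilde O(\gamma^{-4}N^pB^{-p-2})$. Play a Poisson number of episodes with this mean, using uniform actions in the ball. Keep each pair $(s,a)$ with probability equal to its observed cost.

Place the bands on disjoint copies of the space and let $\nu=\sum_l\nu_l$. The kept pairs form a Poisson process $X$ of intensity $c\,d\nu$. Put $\mathrm{err}(w)=\sum_Xw-\int wc\,d\nu$. Since $0\le c\le1$, the Poisson exponential formula gives, for bounded $w$,
$$\mathbb E\,e^{\mathrm{err}(w)}\le\exp\int(e^w-1-w)\,d\nu .\tag{1}$$

We have $f_l=\mathcal K_l*c$ for a kernel of size $O(\delta_l^{-p-1})$ supported in the ball of radius $2\delta_l$. To an option $\phi$ at $\theta$, associate the test function
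$$w(s,a)=C_0^{-1}\gamma^2B\delta_l^{p+1}\,\phi(s)^\top\mathcal K_l(\pi(\theta,s)-a).$$
For pass, put $w=0$. With a large constant $C_0$ and $\tau_l=C_0B2^{-l}/L$,
$$\int w^2d\nu\le L,\qquad|w|=O(\gamma B)\le\tfrac12,\qquad \langle\phi,f_l^\theta\rangle/\gamma=\tau_l\int wc\,d\nu .$$
The middle bound uses $\kappa<1/2$. The estimated score replaces the last integral by $\sum_Xw$, so its error is $\tau_l\,\mathrm{err}(w)$. We discard a simulated run as soon as it reaches a slot where some option has $\sum_Xw^2>4L$.

Let $\hat P_k^E$ be the resulting subprobability law of a simulated run. Let $P_k^E$ be the corresponding law with true scores and no discarding; it does not depend on $X$. Put $U_k=16C_0LBN$. We will use the following comparison.

> **(∗)** If two scoring rules differ by at most $8L\tau_l$ in every wide slot of a partial run, their probabilities for it differ by a factor of at most $e^{U_k}$.

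Indeed, band $l$ has at most $2^lN$ slots, and each contributes a factor of at most $e^{16L\tau_l}$.

**The correctors.** Let $\lambda$ be a list of pairs (slot, option index), with repetitions allowed. At a given slot of a run, let $h=\prod(1+w')$. The product is over the test functions of listed pairs at this slot or earlier, ignoring pairs that did not occur. The corrector $E_\lambda$ adds $\tau_l\int w(h-1)\,d\nu$ to the score of the option with test function $w$. It depends on neither $c$ nor $X$.

Start with $\Sigma_{-1}=0$ and $\mathcal G_0=\{0\}$, and define
$$S_k=\lceil e^{2R\Sigma_{k-1}+2U_k+3L}\rceil,\qquad m_k=\lceil\log(S_k|\mathcal G_k|)+U_k+L\rceil,\qquad\Sigma_k=2Lm_k .$$
Let $\mathcal F_k$ be the indexed family of correctors $E+E_\lambda$, with $E\in\mathcal G_k$ and $\lambda$ of length at most $m_k$. A member of $\mathcal G_{k+1}$ applies a member of $\mathcal F_k$ on each of $R$ consecutive blocks of $N_k$ rounds.

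There are at most $e^{Lm_k}$ lists, so $|\mathcal F_k|\le e^{\Sigma_k}$. By induction, $\Sigma_k=\tilde O(B_kN_k)$.

**Lemma 5.** *Step 3 of $\mathrm{Jump}_k$ can be performed with error probability at most $e^{-L}$ using $\tilde O(\gamma^{-4}BN^{p/2-1})$ episodes.*

*Proof.* Let $\delta_*=10^{-3}\sqrt{\Delta_k}$. Replace $c$ by $c_{\delta_*}$ in $J$, and omit the terms $\langle g_l,f_l^\theta\rangle$ with $\delta_l\le\delta_*$. This changes $\Phi$ by at most $\delta_*^2+36\gamma\delta_*\le\Delta_k/8$.

Each remaining unknown term has the form $\mathbb E_s\int qc\,da$ for a known $q$. For its width $\delta\ge\delta_*$, we have $\mathbb E_s\int q^2da=O(\delta^{-p})$, and $q$ is supported within $N\gamma+2\delta$ of $\pi(\theta_0,s)$. Uniform actions in that ball give an unbiased estimate with variance $O((1+N\gamma/\delta)^p)=O(N^{p/2})$.

Use one dataset per width and apply median of means. A union bound over at most $e^{\Sigma_k}$ configurations shows that $\tilde O(\Sigma_kN^{p/2}/\Delta_k^2)$ episodes suffice. ∎

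The next lemma bounds how much a jump can overfit its data.

**Lemma 6.** *Each call of $\mathrm{Jump}_k$ has an exceptional event of probability at most $e^{-L}$ such that, for every run $\omega$,*
$$\Pr[\omega\text{ is returned and the call is not exceptional}]\le e^{\Sigma_k}\sum_{E\in\mathcal F_k}P_k^E(\omega).$$

*Proof.* For the analysis, build a list $\lambda$ along each simulated run. At every wide slot that survives the discard test, repeatedly append an option satisfying
$$\mathrm{err}(w)-\int w(h-1)\,d\nu>8L,$$
and update $h$, until no such option remains. The call is exceptional if some list reaches length $m_k$.

The test functions in a slot are closed under negation. Therefore (∗) gives
$$\hat P_k^E(\omega')\le e^{U_k}P_k^{E+E_\lambda}(\omega')\tag{2}$$
for each partial run $\omega'$ on whose choices this procedure has finished. Summing (2) over the simulations and over all lists proves the stated inequality.

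To bound the exceptional event, put
$$V(h)=\mathrm{err}(\log h)-\int(h-1-\log h)\,d\nu .$$
By (1), $\mathbb Ee^{V(h)}\le1$ for each fixed $h$. Since $0\le w-\log(1+w)\le w^2$, appending $w$ increases $V$ by at least
$$\mathrm{err}(w)-\int w(h-1)\,d\nu-\sum_Xw^2-\int w^2d\nu\ge3L .$$

Fix $E$ and a list $\lambda$ of length $m_k$. Let $\omega'$ range over partial runs ending just before the choice at the last listed slot. The pair $(\lambda,\omega')$ determines $h$ without reference to $X$. By (2), one simulation produces this list with probability at most
$$e^{U_k}\sum_{\omega'}P_k^{E+E_\lambda}(\omega')\Pr[V(h)\ge3Lm_k]\le e^{U_k-3Lm_k}.$$
Summing over lists and simulations gives $S_k|\mathcal G_k|e^{U_k-2Lm_k}\le e^{-L}$. ∎

Call a configuration *$k$-stuck* if $\mathrm{Jump}_k$ succeeds from it with probability less than $1-6e^{-L}$.

**Lemma 7.** *A $0$-stuck configuration has $\|\nabla J\|^2\le\epsilon$. From a $k$-stuck configuration with $k\ge1$, the probability that $R$ successive calls of $\mathrm{Jump}_{k-1}$ all succeed is less than $3Re^{-L}$.*

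*Proof.* Suppose that the relevant conclusion fails. Let $\mathcal W$ be the set of runs of $N_k$ rounds that lower $\Phi$ by at least $2\Delta_k$. We first show that some $E\in\mathcal G_k$ has
$$P_k^E(\mathcal W)\ge e^{-L-2R\Sigma_{k-1}-U_k}.\tag{3}$$

Making the narrow bands uniform reduces the probability of a run by a factor of at most $e^{2LBN}\le e^{U_k}$. For $k=0$, (3) now follows from Lemma 4.

For $k\ge1$, with probability at least $e^{-L}$ all $R$ calls succeed, have accurate estimates, and are not exceptional. Their concatenation then lies in $\mathcal W$, since $R\Delta_{k-1}=2\Delta_k$. Multiplying the bounds of Lemma 6 gives
$$e^{-L}\le e^{R\Sigma_{k-1}+U_k}\sum_{E\in\mathcal G_k}P_k^E(\mathcal W).$$
As $|\mathcal G_k|\le e^{R\Sigma_{k-1}}$, this proves (3).

For a fixed test function, $\mathbb Ee^{\mathrm{err}(w)}\le e^L$ and $\mathbb E\exp(\sum_Xw^2)\le e^{2L}$. So, with probability at least $1-2e^{-L}$, all options along a fixed run satisfy $|\mathrm{err}(w)|\le3L$ and $\sum_Xw^2\le4L$. By Markov's inequality, with probability at least $1-4e^{-L}$ such runs carry half of the $P_k^E$-mass of $\mathcal W$.

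In that case (∗) gives $\hat P_k^E(\mathcal W)\ge\frac12e^{-U_k}P_k^E(\mathcal W)$. By (3), the $S_k$ simulations miss $\mathcal W$ with probability at most $e^{-L}$. Together with Lemma 5, this shows that the configuration is not $k$-stuck. ∎

*Proof of Theorem 1.* The initial configuration is $K$-stuck, because $\Delta_K>2$ exceeds the range of $\Phi$. Suppose that the phase using $\mathrm{Jump}_k$ starts at a $(k+1)$-stuck configuration. By Lemma 7 it ends in a failure, except with probability $3Re^{-L}$. A failure at a configuration that is not $k$-stuck has probability at most $6Re^{-L}$.

Thus the final configuration is $0$-stuck with probability at least $1-9KRe^{-L}=1-o(1)$. With probability $1-o(1)$, $\Phi$ never increases, so $J(\theta)\le J(0)+108\gamma$.

There are at most $KR$ jumps. Each has expected cost
$$\tilde O\big(\gamma^{-4}(N^pB^{-p-2}+BN^{p/2-1})\big)=\tilde O(\gamma^{-4}N^\beta),$$
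where $1\le N=O(\gamma^{-2})$. Stopping at ten times the resulting bound on the expected total gives the theorem. ∎

## B Proof of Theorem 2

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has negative derivative between them. All observed costs below are Bernoulli.

**The case $p=1$.** Use one state, $\pi(\theta)=\theta$, and
$$c_\pm(a)=\tfrac12-\tfrac13e^{-a^2/2}\pm\eta r\,a\,\chi(|a|/r),\qquad r=13\sqrt\epsilon/\eta ,$$
where $\eta$ is a small constant. A common solution $a$ would have $\frac13e^{-a^2/2}\ge\frac1{13}$. Averaging the two derivative conditions then gives $|a|\le13\sqrt\epsilon\le r$. But there $c_+'-c_-'=26\sqrt\epsilon$, a contradiction. Each episode contributes KL divergence $O(r^4)$, so distinguishing the two problems takes $\Omega(\epsilon^{-2})$ episodes.

Extra action coordinates can be ignored, so assume from now on that $2\le p\le4$. Fix $K\ge2$ and let $R\to\infty$. Constants $c,C$ and the degree of $\mathrm{poly}(R)$ may depend on $K$. Exponents written $O(1)$ are absolute.

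### B.1 The Objective

Take a complete $R$-ary tree with leaves at level $0$ and root at level $K$. List its nodes in post-order, with children before their parent and siblings from left to right. Let $I^-$ be the node preceding $I$. For $0\le j<K$, put
$$b_j=\lfloor\kappa j\rfloor,\qquad D_j=R^{2b_j+1}\le R^K .$$

A *reader of type $j$* is a node at level $b_j$ that is the $(j+1)$st child of its parent. For $j\ge1$, we also require that its level-$j$ ancestor is not a first child. The sibling immediately to the left of that ancestor is the reader's *address*, $\mathrm{ad}(I)$. Readers of type $0$ have no address.

A reader of type $j$ holds an independent uniform *secret* $x_I$ from a fixed code in $\{\pm D_j^{-1/2}\}^{D_j}$. The code has at least $e^{D_j/20}$ words, with pairwise inner products at most $1/2$ in absolute value. Such a code exists by Hoeffding's inequality. Other nonroot nodes have $x_I=1\in\mathbb R$.

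Define sets of unit *keys* $\mathcal U_I\subset\mathbb R^{d_0}$ in post-order, starting from one dummy key. For each $u\in\mathcal U_{I^-}$, choose a linear isometry $A_u$ from the space of $x_I$ into $\mathbb R^{d_0}$, with $\|A_u^\top A_{u'}\|\le1/2$ for $u\ne u'$. Let $\mathcal U_I$ consist of all $A_ux$ with $x$ a possible value of $x_I$. There are $e^{\mathrm{poly}(R)}$ keys, so random isometries and a net argument allow $d_0=R^{O(K)}$.

Distinct keys at a node have inner product at most $1/2$. The *true key* $u_I=A_{u_{I^-}}x_I$ determines every secret up to $I$.

The parameter $\theta$ has one register $y_I\in\mathbb R^{d_0}$ for each nonroot node. At level $k$, let $W=W_k=C_2^{k+1}R^k$, where $C_2=C_2(K)$ is large. Define
$$\mathrm{on}_{I,u}=\chi(8\|y_I-Wu\|/W),\qquad \mathrm{on}_I=\sum_{u\in\mathcal U_I}\mathrm{on}_{I,u},\qquad\mathrm{off}_I=\chi(8\|y_I\|/W).$$
Call $I$ *set* if $\|y_I-Wu_I\|\le W/8$. Define gates by $G_{\rm root}=1$ and
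$$G_I=G_{\mathrm{par}(I)}\,\mathrm{off}_I\prod_{I'\text{ a left sibling of }I}\mathrm{on}_{I'} .$$

> **(S)** If two nodes of the same level have lowest common ancestor at level $i+1$, the supports of their gates are at least $W_i/2$ apart.

This holds because one gate needs a certain level-$i$ register to be on, while the other needs it to be off.

For a register $y$, let $t=\|y\|$ and let $\vartheta$ be its angle with a key $u$. Define the *valley*
$$\rho_u(y)=\chi\big(t/(3W)\big)\big(v_0(t)-v_1(t)\chi(32\vartheta)\big),$$
where $v_0(0)=v_1(0)=0$ and
$$v_0'(t)=1-\chi(t-1),\qquad v_1'(t)=2(1-\chi(t))\chi(t-W+1).$$
It has size $O(W)$, and its first two derivatives are bounded by absolute constants. For a small absolute $\eta>0$, define the *hint*
$$\psi_{I,u}=\eta\,G_I\,\mathrm{on}_{\mathrm{ad}(I),u}\;\chi(\|y_I\|-2)\sum_{u'\in\mathcal U_{I^-}}\mathrm{on}_{I^-,u'}\,A_{u'}^\top y_I .$$
A factor referring to a missing address or predecessor equals $1$. The unscaled objective is
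$$F=\Omega+\sum_IG_{\mathrm{par}(I)}\rho_{u_I}(y_I)-\sum_I\langle\psi_{I,u_{\mathrm{ad}(I)}},x_I\rangle .$$
Here $\Omega=\Gamma_0\big(\sqrt{1+\mathrm{dist}(\theta,\mathcal B)^2}-1\big)$, and $\mathcal B$ is the product of the balls $\|y_I\|\le2W$.

By (S), at most $KR$ valleys and $K$ hints are active at any point. Each gate has at most $KR$ factors, all wider than the valley it multiplies. Hence $F-\Omega$ has Lipschitz and smoothness constants $R^{O(1)}$. Choose $\Gamma_0=R^{O(1)}$ so that $\|\nabla F\|\ge1$ whenever $\mathrm{dist}(\theta,\mathcal B)\ge1$.

**Lemma 8.** *There is an absolute $c_1>0$ such that, if $\|\nabla F(\theta)\|<c_1$, all children of the root are set. In particular, $\theta$ determines all secrets.*

*Proof.* We first record two facts about a valley, for an absolute $c_0>0$.

(i) If $3\le t\le3W$ and $\|y-Wu\|>W/8$, then $\|\nabla\rho_u\|\ge c_0$. For $t\ge W$, the radial derivative at such a point is $1$. For $t\le W$, it is $1-2\chi(32\vartheta)$. If this has magnitude below $1/2$, the angular derivative is bounded below, because $v_1(t)/t\ge2/3$.

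(ii) If $t\le3$, then $\|\nabla\rho_u-\eta u\|\ge c_0\eta$. This is clear at $t=0$. Otherwise, the radial component is at most $-\eta/2$ for $\vartheta\le1/32$ and at least $\eta/2$ for $\vartheta\ge2\pi/3$. Between these angles, the angular component is at least $\eta\sin\vartheta$.

Take $c_1=c_0\eta/4<1$. Then $\mathrm{dist}(\theta,\mathcal B)<1$, so all registers have norm at most $3W$. The term $\Omega$ only adds an outward derivative where $t>2W$, which preserves (i).

Consider the derivative in a level-$k$ register. Choose $\eta$ so that its own hint contributes at most $c_0/4$. Other valleys that depend on this register have level below $k$, and contribute $O(KRW_{k-1}/W_k)$. Other hints contribute $O(K/W_k)$. These implied constants are absolute, so a large $C_2$ makes the last two contributions total at most $c_0\eta/4$.

We prove the following by induction on the level of $P$. If $G_P=1$, and all left siblings of $P$ and of its ancestors are set, then all children of $P$ are set. This is vacuous for leaves.

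By (i), each child of $P$ is set or has register norm at most $3$. Suppose that $I$ is the first child of the second kind. Then $G_I=1$, so its children are set by induction. Its predecessor and address, when they exist, are therefore set. Its hint term has gradient exactly $-\eta u_I$ in $y_I$, which contradicts (ii). Apply the claim to the root. ∎

### B.2 Realizing the Objective

Write $F=F_0-\sum_e\langle\psi_{e,u_e},x_e\rangle$. The known part $F_0\ge-C$ contains $\Omega$, the $v_0$ terms and the hints of nonreaders. Each *signal* $e$ has a key node with true key $u_e$, a dimension $D$, and a scale $\sigma$ with $\|\psi_{e,u}\|\le\sigma^2$. There are two kinds.

- **Valley signals.** Split the $v_1$ term of node $I$ using the factors $\chi(t/r)-\chi(2t/r)$, for $r=1,2,4,\dots$ up to $12W$. Each piece has key node $I$, $D=1$, $x_e=1$ and $\sigma=2\sqrt r$.
- **Hint signals.** A reader of type $j$ has key node $\mathrm{ad}(I)$, $D=D_j$, $x_e=x_I$ and $\sigma=1$. Type $0$ uses a single dummy key.

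Put signals in the same *class* if they have the same level, child index and kind, and the same $r$ for valleys. There are $M\le R^2$ classes. For a class, let $w=\sigma\sqrt D$ and define the bump
$$\mathsf b(a)=a_p\prod_{i=1}^p\chi(|a_i|/w).$$

Let $t_I$ be the number of leaves to the left of the subtree of $I$. A random state of a class specifies two objects for each of its signals $e$, belonging to a node $I$, and each possible key $u$.

- A vector $\xi_{e,u}$, drawn independently and uniformly from the signed coordinate vectors of $\mathbb R^D$.
- A location $\ell_{e,u}=t_I\mathbf e_1+\text{displacement}$.

Displacements are independent of the vectors $\xi$. For valleys they are independent and uniform on $[0,r]^p$. For hints of type $j\ge1$ they are uniform on $[0,R^j]^p$, with one independent draw for each pair (address, key). For type $0$ they are zero. The state distribution does not depend on the secrets.

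The unscaled cost at such a state is
$$\tilde c(s,a)=-\sum_{e\text{ in the class}}\sigma D\,(\xi_{e,u_e}^\top x_e)\,\mathsf b(a-\ell_{e,u_e}).\tag{4}$$
Each coefficient equals $\pm w$.

At most $C$ of these bumps overlap. Indeed, the positions $t_I$ in a level-$k$ class are at least $R^{k+1}$ apart, whereas bump widths and valley displacements are $o(R^{k+1})$. Hints with a common address are translated together. Hints of type $j$ with distinct addresses lie within $CR^j$ of distinct multiples of $R^j$ in the first coordinate. Consequently, $\tilde c$ has size at most $CR^K$, Lipschitz constant $CR^{K/2}$ and smoothness constant $C$.

**Lemma 9.** *There is a smooth, $R^{O(1)}$-Lipschitz policy $\tilde\pi$, independent of the secrets, such that in each class*
$$\mathbb E_s\,\tilde c(s,\tilde\pi(\theta,s))=-\sum_{e}\langle\psi_{e,u_e}(\theta),x_e\rangle .$$

*Proof.* We compare distances between the supports of the functions $\psi_{e,u}$ with distances between their locations.

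For different nodes with lowest common ancestor at level $i+1$, (S) separates the supports by $W_i/2$. Their positions differ by at most $R^{i+1}$. Their displacements differ by at most $CR^i$, unless they are hints with a common address.

Different keys of one valley signal give supports at least $cr$ apart and displacements at most $2r$ apart. For a common level-$j$ address, equal keys give equal displacements. Different keys give supports $W_j/2$ apart and displacements at most $2R^j$ apart.

Thus the map equal to $\ell_{e,u}$ on the support of $\psi_{e,u}$ is $R^{O(1)}$-Lipschitz. Enlarge the supports by a third of their least separation. Extend each coordinate by McShane's formula, then mollify at a smaller radius. This gives a smooth $R^{O(1)}$-Lipschitz map $\ell_s(\theta)$ with the prescribed values. Set
$$\tilde\pi(\theta,s)=\ell_s(\theta)+\frac{\mathbf e_p}\sigma\sum_{e,u}\xi_{e,u}^\top\psi_{e,u}(\theta).$$
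At most one summand is nonzero, and the added offset has size at most $\sigma\le w$.

If $\psi_{e,u_e}(\theta)=0$, the action is independent of $\xi_{e,u_e}$, so term $e$ of (4) has mean zero. Otherwise all its cutoffs equal $1$, and the claim follows from $D\,\mathbb E\xi\xi^\top=\mathrm{Id}$. ∎

Now rescale. Put $\zeta=R^{-K/2}$, choose $\Gamma=R^{O(1)}$ sufficiently large, and write $\tilde\theta=\theta/(\zeta\Gamma)$. Each class is drawn with probability $1/(2M)$, with policy and mean cost
$$\pi(\theta,s)=\zeta\tilde\pi(\tilde\theta,s),\qquad c(s,a)=\tfrac12+\zeta^2\tilde c(s,a/\zeta)/\Gamma\in[\tfrac14,\tfrac34].$$

With probability $1/2$, a special state is drawn. There the policy plays $4\zeta^2F_0(\tilde\theta)\mathbf e_p/(M\Gamma)$ and the mean cost is $\Upsilon(a_p)$. The function $\Upsilon:\mathbb R\to[0,1]$ is nondecreasing, $1$-Lipschitz and $1$-smooth, and equals $1/8+a_p/4$ on $[-1/8,3]$.

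The preceding bounds show that this problem is admissible. When the special action lies in the linear range,
$$J(\theta)=\frac5{16}+\frac{\zeta^2}{2M\Gamma}F(\tilde\theta).$$
Otherwise $J(\theta)\ge11/16-o(1)>J(0)+1/4$. By Lemma 8, there is an absolute $C_3$ such that every solution determines all secrets whenever $\epsilon\le R^{-K-C_3}$.

### B.3 The Information Bound

**Lemma 10.** *Let $\beta'=\min\{\beta,1\}$. For an absolute $C_4$ and all large $R$, no learner using $n\le R^{K(2+\beta')-C_4}$ episodes recovers all secrets with probability $2/3$.*

*Proof.* Suppose that one does. We measure actions in unscaled units.

**Step 1: choose a neglected branch.** To a node $P$ at level $j\ge1$, assign the slab $\{|a_1-t_P|\le2R^j\}$. Each action lies in at most five slabs of that level. Choose a level-$1$ node $I_1$ uniformly and independently of the learner. Let $I_2,\dots,I_K$ be its ancestors, and let $I_0$ be its first child.

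By Markov's inequality, with probability $1-O(K/R)$ none of $I_1,\dots,I_{K-1}$ is a last child, and
$$\text{the slab of }I_j\text{ receives at most }nR^{j-K+1}\text{ actions, for all }j\ge1.\tag{5}$$

Let $Z_0=x_{I_0}$. For $1\le j<K$, let $Z_j$ collect the secrets of the $R^{j-b_j-1}$ readers with address $I_j$. Fix the branch, all other secrets and the learner's random seed so that success and (5) together have probability at least $1/2$. Stop the learner just before it would violate (5).

The $Z_j$ are independent and uniform. Their entropies satisfy
$$h_j\ge cR,\qquad h_j\ge R^{(1+\kappa)j-O(1)}.\tag{6}$$

Let *group $j$* contain the signals whose key node lies in the post-order interval $[I_j,I_{j+1})$. Add the hint of $I_0$ to group $0$. Signals outside the groups do not depend on $Z$. The true key of a group-$j$ signal determines $Z_0,\dots,Z_{j-1}$. All bumps in groups $0,\dots,j$ lie in the slab of $I_{j+1}$, and have valley level or hint type at most $j$.

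**Step 2: truncate the experiment.** Put $\varrho=e^{-\sqrt R}$ and let $\mathcal H_t$ be the history after $t$ episodes. Define a modified experiment recursively in time. A value $z$ becomes *exposed*, and remains so, once
$$\Pr[Z_i=z_i\mid Z_{<i}=z_{<i},\mathcal H_t]>\varrho\quad\text{for some }i .$$
These probabilities refer to the modified experiment. When the true value is exposed, all grouped signals are removed from later costs.

The two experiments agree until exposure. Guessing $Z_0$ correctly without exposure has probability at most $\varrho$. It therefore suffices to show that exposure has probability $o(1)$ in the modified experiment.

**Step 3: average over keys.** Let $\Xi_u$ be independent random functions on $\mathbb R^p$ whose sizes, Lipschitz constants and support radii about the origin are at most $\mathrm{poly}(R)$. If $0\le q_u\le\varrho$ and $\sum_uq_u\le1$, then
$$\mathbb E\sup_a\Big|\sum_uq_u\big(\Xi_u(a)-\mathbb E\Xi_u(a)\big)\Big|^2\le\mathrm{poly}(R)\,\varrho^{1/5}.\tag{7}$$
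Indeed, the variance at each point is at most $\mathrm{poly}(R)\varrho$. Sum this over a net of mesh $\varrho^{1/10}$, using $p\le4$, and apply the Lipschitz bound. The resulting errors are *negligible*, meaning smaller than every power of $1/R$. The supremum lets the action depend on the state.

**Step 4: bound the information about $Z_{\le i}$.** Compare each observation with the Bernoulli law that omits the grouped signals. By the chain rule and the quadratic bound on Bernoulli KL divergence,
$$I(Z_{\le i};\mathcal H_n)\le C\zeta^4\sum_{t=1}^n\mathbb E\Big[\mathbb E[Y_t\mid Z_{\le i},\mathcal H_{t-1},s_t]^2\Big].$$
Here $Y_t$ is the sum of the grouped terms of (4) at the chosen action. It is zero after exposure and at the special state. The fresh state $s_t$ is independent of $(Z,\mathcal H_{t-1})$.

First consider a signal $e$ in a group $j\ge i+2$. Its key determines $Z_{\le i+1}$, so
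$$q_u=\Pr[u_e=u,\text{ not exposed}\mid Z_{\le i},\mathcal H_{t-1}]\le\varrho .$$
Its conditional mean is a $q$-weighted sum of independent functions, each centered because of $\xi_{e,u}$. By (7), these signals contribute a negligible amount.

For the remaining groups, apply Jensen's inequality and bounded overlap. Group $0$ contributes at most $CR^2$. The other groups contribute at most
$$C\sum_ew^2\sum_uq_{e,u}\,\mathsf b(a-\ell_{e,u})^2,$$
where now $q_{e,u}=\Pr[u_e=u,\text{ not exposed}\mid\mathcal H_{t-1}]$. These weights are at most $\varrho$, because each key determines $Z_0$. By (7), we may replace each squared bump by its mean over the displacement, with negligible error.

Put $\tau=2-p/2\ge0$. In a valley class, at most one signal can reach a given action. It contributes at most
$$Cw^{4+p}r^{-p}\le Cr^\tau\le CR^{(i+1)\tau}.$$
In a hint class of type $j\le i+1$, at most $CR^{j-b_j}$ signals can reach a given action. Together they contribute at most
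$$CR^{j-b_j}D_j^{2+p/2}R^{-jp}=R^{j(1-p+(p+3)\kappa)+O(1)}=R^{j\tau+O(1)}.\tag{8}$$

All these signals vanish outside the slab of $I_{\min\{i+2,K\}}$. Using (5), and omitting a negligible term, we obtain
$$I(Z_{\le i};\mathcal H_n)\le R^{-2K}\,n\,R^{i-K+i\tau+O(1)}\le R^{i(\beta+\tau)+O(1)-C_4}.$$
The last inequality uses $(K-i)(\beta'-1)\le0$. Since $\beta+\tau=1+\kappa$, (6) shows that a large absolute $C_4$ makes this information $o(h_i)$.

**Step 5: conclude.** At each time, at most $1/\varrho$ values of $Z_i$ have conditional probability above $\varrho$. An independent uniform copy of $Z_i$ belongs to one of these sets with probability at most $(n+1)e^{-h_i}/\varrho$. Data processing for this event gives
$$\Pr[\text{exposure through index }i]\le\frac{I(Z_{\le i};\mathcal H_n)+\log2}{h_i-\log((n+1)/\varrho)}=o(1).$$
Summing over the $K$ indices contradicts success with probability $1/2$. ∎

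*Proof of Theorem 2.* Take $R=\lfloor\epsilon^{-1/(K+C_3)}\rfloor$. Section B.2 and Lemma 10 give
$$\liminf_{\epsilon\to0}\frac{\log n^*_{p,1}(\epsilon)}{\log(1/\epsilon)}\ge\frac{K(2+\beta')-C_4}{K+C_3}.$$
Let $K\to\infty$. The parameter dimension is $R^{O(K)}=\epsilon^{-O(1)}$. ∎

*Remark.* In this construction, the condition $J(\theta)\le J(0)+1/4$ only excludes saturation of $\Upsilon$. Suppose instead that the known cost at the special state is deterministic and continues linearly to $+\infty$. Then the lower bound holds for stationarity alone, and $J(0)-\inf J\le1$. This is the usual normalization in nonconvex lower bounds.

## C Proof of Theorem 3

**Upper bound.** Vemula et al. (2019, Appendix C) show that the gradient estimate in their Algorithm 4, with perturbation radius $\delta$, has bias at most $H\delta$ under our normalization. Its norm is at most $pH/\delta$. Take $\delta=\sqrt\epsilon/(20H)$. By Hoeffding's inequality in Hilbert space, an average of $\tilde O(\epsilon^{-2})$ estimates has error at most $\sqrt\epsilon/10$ with probability at least $1-\epsilon^2$.

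Run gradient descent with unit step size until the estimated gradient has norm at most $0.9\sqrt\epsilon$. Each step lowers $J$ by at least $0.3\epsilon$. This finds a solution in $\tilde O(\epsilon^{-3})$ episodes.

**Lower bound for $pH\ge4$.** Distribute the four action coordinates of Appendix B over the $H$ steps. The state records the time, the initial state and past actions. The whole cost is paid at the end, and the policy ignores the recorded actions.

Each $Q_\theta^t(s,\cdot)$ is obtained by fixing some arguments of the one-step mean cost, so the problem is admissible. A one-step learner can simulate any learner for it. Theorem 2 gives exponent $3$.

**Lower bound for $p=1$ and $H\in\{2,3\}$.** Use the construction of Appendix B with $H$ action coordinates, played one per step as above. Make three changes.

1. Set $\kappa=4/5$, $b_j=0$, $D_j=R^{\lfloor4j/5\rfloor+1}$ and $\beta=H/2-1+\kappa$.
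2. In hint bumps, use width $1$ in the first $H-1$ coordinates. Keep width $\sqrt{D_j}$ in the last.
3. Draw the vectors $\xi_{e,u}$ only in the transition to the last step. Earlier actions of the policy do not use them.

The bound $D_j\le R^K$, inequality (6), and Lemmas 8 and 9 remain valid. Bounded overlap and containment in slabs also remain valid, because they concern the first coordinate.

We check admissibility in unscaled units. At the last step, each bump has coefficient $\pm w$ and width $w$ in the current action, as before. At an earlier step $t$, averaging over $\xi$ as in Lemma 9 gives the value
$$-\sum_e\langle\psi_{e,u_e}(\theta),x_e\rangle\prod_{i\le t}\chi\big(|a_i-(\ell_{e,u_e})_i|/w_i\big),$$
where steps are numbered from $1$ and $w_i$ is the width in coordinate $i$. At most one term is nonzero. Its coefficient has size at most $\sigma^2\le w_t^2$, so the required derivative bounds hold.

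Revealing $\xi$ at the start only helps the learner. The proof of Lemma 10 therefore applies with $\tau=2-H/2$, once (8) is replaced by
$$CR^{j}D_j^{5/2}R^{-jH}=R^{j(3-H)+O(1)}\le R^{j\tau+O(1)}.$$
Again $\beta+\tau=1+\kappa$. The resulting exponent $2+\min\{\beta,1\}$ equals $14/5$ for $H=2$ and $3$ for $H=3$. ∎
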